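\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sign}{sign}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H^2}
\newcommand{\VV}{\mathcal V_\delta}
\newcommand{\fg}{\mathfrak g}
\newcommand{\one}{\mathbf 1}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\si}{\bullet}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp Norm Inequalities and Closedness\\
for Cone-Constrained Stochastic Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine what remains of the It\^o isometry in a locally square-integrable
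semimartingale market whose strategies are restricted to a predictable, possibly
non-convex, closed cone. We assume that the two opportunity processes of the
constrained Markowitz problem are at least $\delta>0$. This is a bound on the
absolute conditional Sharpe ratios of constrained gains, and it does not require a
martingale measure. With $h=\sqrt{1-\delta}$, every square-integrable constrained
wealth process satisfies the It\^o isometry up to the factor $(1+h)/(1-h)$ in both
directions, and Doob's inequality with constant $2/(1-h)$. Its $\HH$-norm is at most
$54/\delta$ times the $L^2$-norm of its final value. In the class of models with
jumps, the isometry and Doob constants are best possible and the order $1/\delta$ is
optimal. Under the same assumption, convex constraints with closed projection on the
predictable range give closed sets of terminal gains. For convex cones and
continuous prices having an equivalent local martingale measure with
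square-integrable density, the assumption is also necessary for closedness. As a
special case, we find the best constant $(\sqrt c+\sqrt{c-1})^2$, over all
filtrations, in both weighted $L^2$-inequalities for the martingale square function
with weights of $A_2$-characteristic at most $c$.
\end{abstract}

\section{Introduction}
Mean-variance hedging and portfolio selection are projections in $L^2$ onto sets of
stochastic integrals. If the price process is a martingale, the It\^o isometry says
that the final wealth controls the whole strategy, and existence of solutions
follows. The basic question of the subject is what replaces the isometry when prices
have a drift. Without constraints, this was answered by Delbaen, Monat,
Schachermayer, Schweizer and Stricker \cite{DMSSS} for continuous prices, in terms
of a reverse H\"older inequality for a martingale measure. Choulli, Krawczyk and
Stricker \cite{CKS} extended the norm inequalities to prices with jumps and to signed
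densities.

Under constraints, the closedness theorems of Czichowsky and Schweizer
\cite{CS12,CS} place their hypotheses on the \emph{unconstrained} market. This asks
for more than one would like. If short sales are forbidden, two assets can carry the
same risk and have different drifts. The unconstrained market then has a riskless
profit, while the constrained investor faces a perfectly regular problem.

We show that the appropriate condition can be read off the two \emph{opportunity
processes} $L^\pm$, which were introduced in \cite{CS} to describe optimal strategies
under cone constraints. Suppose that $L^\pm\ge\delta>0$. Equivalently, the
conditional Sharpe ratios of all constrained gains are bounded in absolute value by
$s=\sqrt{1/\delta-1}$. Our main result, Theorem \ref{main}, gives for every
square-integrable constrained wealth process $V$ the \emph{approximate isometry}
\begin{equation}\label{intro}
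\big(\sqrt{1+s^2}-s\big)^2\,\|V_T\|_2\le\big\|[V]_T^{1/2}\big\|_2
\le\big(\sqrt{1+s^2}+s\big)^2\,\|V_T\|_2 .
\end{equation}
It also gives Doob's inequality, and a bound of order $1/\delta$ for the $\HH$-norm,
which includes the total variation of the drift. The cones need not be convex. A
model with a single jump shows that the constants in \eqref{intro} and in Doob's
inequality cannot be improved for any $s$, and that the order $1/\delta$ is optimal.
Thus \eqref{intro} says exactly how far expected realised variance can differ from
the second moment of final wealth at a given maximal Sharpe ratio.

There are three consequences. The first is \emph{closedness}. If $L^\pm\ge\delta$,
then every closed convex constraint inside the cone, with closed projection on the
predictable range, has a closed set of terminal gains. No martingale measure, signed
or not, is needed. For convex cones and continuous prices with an equivalent local
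martingale measure with density in $L^2$, we prove the converse as well. This is the
constrained version of the theorem in \cite{DMSSS}. Secondly, the coupled
\emph{backward equations} of \cite{CS} have at most one solution which is bounded
away from zero. Thirdly, \eqref{intro} gives the \emph{best constants} in the
weighted $L^2$-inequalities for the martingale square function in general
filtrations. To our knowledge, these were previously known only up to a numerical
factor.

The proofs cannot use a change of measure, since there may be no suitable measure.
Instead we distribute the gains of $V$ over auxiliary accounts, move cash between
them, and value each account with the value function of the Markowitz problem. The
lower bound $\delta$ makes that function uniformly convex, which turns suitable cash
movements into the quantities we want to estimate. We do not determine the best
numerical constant in the $\HH$-bound, nor the best constants for continuous prices.

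Section \ref{sec:pf} fixes the setting, and Section \ref{sec:dp} provides the
properties of the value function that we use. Section \ref{sec:ni} proves the norm
inequalities and their sharpness. Section \ref{sec:cl} treats closedness and the
backward equations. Two technical lemmas are proved in Section \ref{sec:pr}, and
Section \ref{sec:lit} discusses the literature.

\section{Formulation of the problem and preliminaries}\label{sec:pf}
We work on a probability space $(\Omega,\F,P)$ with a filtration
$(\F_t)_{0\le t\le T}$, where $T<\infty$ and the usual conditions hold. We write
$\|\cdot\|_2$ for the norm of $L^2(P)$ and $X^*=\sup_t|X_t|$. The quadratic variation
$[X]$ includes the term $X_0^2$, and stochastic integrals $\eta\si X$ start at zero.
For a special semimartingale with canonical decomposition $X=X_0+M^X+A^X$, we set
\[
\|X\|_{\HH}:=\big\|(X_0^2+[M^X]_T)^{1/2}\big\|_2+\Big\|\int_0^T|dA^X|\Big\|_2 .
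\]

The market is that of \cite{CS}. The price process $S=S_0+M+b\si B$ is an
$\R^d$-valued semimartingale which is locally in $\HH$. Here $B$ is a predictable
increasing process, chosen so that all characteristics below have densities with
respect to it, and $P_B=P\otimes B$. The space $\Theta$ consists of the
$S$-integrable $\vt$ with $\vt\si S\in\HH$. For a predictable correspondence $C$ with
nonempty closed values, $\Theta(C)$ is the set of $C$-valued elements of $\Theta$, and
\[
G_T(\Theta(C)):=\{\vt\si S_T\mid\vt\in\Theta(C)\}.
\]
The larger set $\overline{\Theta(C)}$ of \cite{CS} consists of the $C$-valued
integrands $\vt$ for which there are $\vt^n\in\Theta(C)$ with
$\vt^n\si S_T\to\vt\si S_T$ in $L^2$ and $\vt^n\si S_\tau\to\vt\si S_\tau$ in
probability for all stopping times $\tau$.

Let $\Pi^S$ be the projection on the predictable range of $S$, as in
\cite[Proposition 2.14]{CS}. We use the following result \cite[Theorem 4.5]{CS11}:
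\begin{itemize}
\item[(F1)] If $\Pi^SC$ is closed $P_B$-a.e., then the integrals $\vt\si S$ of
$C$-valued integrands form a closed set in the semimartingale topology.
\end{itemize}

Throughout, $K$ is a predictable correspondence whose values are closed cones. The
\emph{opportunity processes} are the $[0,1]$-valued RCLL processes with
\begin{equation}\label{Ldef}
L^\pm_\tau=\essinf_{\vt\in\Theta(K)}
E\Big[\Big(\pm1+\int_\tau^T\vt\,dS\Big)^2\,\Big|\,\F_\tau\Big]
\end{equation}
for all stopping times $\tau$. In \cite{CS}, the infimum runs over the elements of
$\overline{\Theta(K)}$ which vanish up to $\tau$. This gives the same value, because
their approximating sequences have $\vt^n\si S_\tau\to0$ in probability. By
\cite[Proposition 3.2]{CS}, these processes exist and have the following property:
\begin{itemize}
\item[(F2)] For $x\in\R$, $\vt\in\Theta(K)$ and $V=x+\int_\tau^\cdot\vt\,dS$, the
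process $L^+(V^+)^2+L^-(V^-)^2$ is a submartingale after $\tau$.
\end{itemize}

Our inequalities concern one wealth process at a time. We call a process
\emph{elementary} if it has the form $\sum_nH_n\one_{(t_{n-1},t_n]}$ with finitely
many deterministic times and bounded $\F_{t_{n-1}}$-measurable $H_n$.

\begin{defi}
Let $\delta\in(0,1]$. The class $\VV$ consists of the real-valued adapted RCLL
processes $V$ with $V_t\in L^2$ for all $t$ and
\[
E\Big[\Big(\pm1+\int_t^TH\,dV\Big)^2\,\Big|\,\F_t\Big]\ge\delta
\]
for both signs, all $t$ and all elementary $H\ge0$. We always write
\[
h:=\sqrt{1-\delta},\qquad \kappa:=\frac{1+h}{1-h}=\frac{(1+h)^2}{\delta}.
\]
\end{defi}

If $L^\pm\ge\delta$, then $\xi+\vt\si S\in\VV$ for all $\xi\in L^2(\F_0)$ and
$\vt\in\Theta(K)$, because $H\vt$ is again in $\Theta(K)$. The same holds on every
interval $[t,T]$ with $\xi\in L^2(\F_t)$. We do not assume that the elements of $\VV$
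are semimartingales; this will be part of the conclusion.

To interpret the definition, let $g=\int_t^TH\,dV$ and minimise over nonnegative
multiples of $g$. The condition becomes $|E[g|\F_t]|\le h\,E[g^2|\F_t]^{1/2}$. This
says that the absolute conditional Sharpe ratio of $g$ is at most $s=h/\sqrt\delta$.
Note that $\kappa=(\sqrt{1+s^2}+s)^2$ and $1/\delta\le\kappa\le4/\delta$.

\section{Dynamic programming}\label{sec:dp}
Fix $V\in\VV$ and a grid $0=t_0<\dots<t_N=T$. On a grid, we write $V_n$ and $\F_n$
for $V_{t_n}$ and $\F_{t_n}$, and $\Delta_n:=V_n-V_{n-1}$. Consider the market in
which $V$ is the only asset and is held long between grid points. Its opportunity
processes are
\[
\lambda^\pm_n:=\essinf_H E\Big[\Big(\pm1+\sum_{k>n}H_k\Delta_k\Big)^2\,\Big|\,\F_n\Big]
\in[\delta,1],
\]
where the $H_k\ge0$ are bounded and $\F_{k-1}$-measurable. Its value function is
\[
v_n(x):=\lambda_n^+(x^+)^2+\lambda_n^-(x^-)^2,\qquad v_N(x)=x^2 .
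\]
Part 1) of the next lemma is the martingale optimality principle of \cite{CS} for
this market. Part 2) measures the gain from moving two accounts further apart.

\begin{lemma}\label{dp}
{\bf 1)} If $X\in L^2(\F_{n-1})$ and $H\ge0$ is bounded and $\F_{n-1}$-measurable,
then
\begin{equation}\label{trade}
E[v_{n-1}(X)]\le E[v_n(X+H\Delta_n)].
\end{equation}

{\bf 2)} If $x+y=x'+y'$ and $|x'-y'|\le|x-y|$, then
\begin{equation}\label{spread}
v_n(x)+v_n(y)\ge v_n(x')+v_n(y')+\frac\delta2\big((x-y)^2-(x'-y')^2\big).
\end{equation}
\end{lemma}

\begin{proof}
1) It suffices to prove $v_{n-1}(x)\le E[v_n(x+H\Delta_n)|\F_{n-1}]$ for constants
$x$. This gives \eqref{trade} for simple $X$, and then in general by approximation in
$L^2$. The case $x=0$ is trivial, and by scaling we may take $x=\pm1$.

Put $Z=x+H\Delta_n$. The family defining $\lambda_n^\pm$ contains $1$ and is stable
under minima. So there are gains $g^{\pm,j}$ of the allowed form with
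\[
1\ge E[(\pm1+g^{\pm,j})^2|\F_n]\downarrow\lambda_n^\pm .
\]
The final wealth $Z+\one_{\{|Z|\le j\}}(Z^+g^{+,j}+Z^-g^{-,j})$ can be reached from
$x$ at time $t_{n-1}$. Its second moment given $\F_n$ is at most $Z^2$ and tends to
$v_n(Z)$. Dominated convergence gives the claim.

2) The function $v_n(x)-\delta x^2$ is convex because $\lambda^\pm_n\ge\delta$. So
the sum of its values at $x,y$ is at least the sum at $x',y'$. It remains to use
$x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$.
\end{proof}

\section{Sharp norm inequalities}\label{sec:ni}
The following theorem is our main result. It applies in particular to every
$V=\xi+\vt\si S$ with $\xi\in L^2(\F_0)$ and $\vt\in\Theta(K)$, provided that
$L^\pm\ge\delta$.

\begin{thm}\label{main}
Every $V\in\VV$ is a semimartingale in $\HH$, and:
\begin{itemize}
\item[\bf 1)] $\displaystyle\frac{1-h}{1+h}\,\|V_T\|_2\le\big\|[V]_T^{1/2}\big\|_2
\le\frac{1+h}{1-h}\,\|V_T\|_2$.
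\item[\bf 2)] $\displaystyle\|V^*\|_2\le\frac2{1-h}\,\|V_T\|_2$.
\item[\bf 3)] $\displaystyle\|V\|_{\HH}\le\frac{54}\delta\,\|V_T\|_2$, and
$\displaystyle\|(\eta\si V)^*\|_2\le\frac{64}\delta\,\|V_T\|_2$ for all predictable
$|\eta|\le1$.
\end{itemize}
\end{thm}

\begin{proof}
The case $\delta=1$ follows by letting $\delta\uparrow1$, so assume $h>0$. In steps
1)--3), we fix a grid and use the notation of Section \ref{sec:dp}.

\smallskip
1) \emph{Quadratic variation.} Put $p:=1+h^2$ and
\[
u_n(x):=\max_{y\in\R}\Big\{\frac1p\,v_n(x+y)-y^2\Big\}.
\]
Since $\lambda^\pm_n\le1<p$, the expression in braces is strictly concave in $y$. Let
$\psi_n(x):=\lambda/(p-\lambda)$, where $\lambda=\lambda_n^+$ for $x\ge0$ and
$\lambda=\lambda_n^-$ for $x<0$. Differentiation shows that the maximiser is
$y=\psi_n(x)x$ and that $u_n(x)=\psi_n(x)x^2$. Moreover,
\[
\frac{\delta}{2h^2}\le\psi_n\le\frac1{h^2}=\psi_N .
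\]

Fix $\sigma\in\{1,-1\}$ and $D>0$, and require $D\ge h^{-2}$ if $\sigma=-1$. Define
the $\F_{n-1}$-measurable variables
\[
\psi:=\psi_{n-1}(\sigma V_{n-1}),\qquad y:=\psi\sigma V_{n-1},\qquad\beta:=D/\psi .
\]
Then $\sigma+\beta$ is bounded and nonnegative. Testing the maximum with
$y+\beta\Delta_n$ gives
\[
u_n(\sigma V_n)\ge\frac1p\,v_n\big(\sigma V_{n-1}+y+(\sigma+\beta)\Delta_n\big)
-(y+\beta\Delta_n)^2 .
\]
We take expectations, apply \eqref{trade}, and use that $y$ is the maximiser for
$u_{n-1}(\sigma V_{n-1})$. Since $y\beta=\sigma DV_{n-1}$ and
$\beta\le2h^2D/\delta$, we obtain
\[
E[u_n(\sigma V_n)]\ge E[u_{n-1}(\sigma V_{n-1})]
-2\sigma D\,E[V_{n-1}\Delta_n]-\frac{4h^4D^2}{\delta^2}E[\Delta_n^2].
\]

Let $m:=\|V_T\|_2$ and $q:=E[V_0^2+\sum_n\Delta_n^2]^{1/2}$, so that
$2\sum_nE[V_{n-1}\Delta_n]=m^2-q^2$. Summing over $n$ and using $u_0\ge0$ yields
\begin{equation}\label{quad}
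\sigma D\,(q^2-m^2)\le\frac{m^2}{h^2}+\frac{4h^4D^2}{\delta^2}\,q^2 .
\end{equation}
For $\sigma=-1$ and $D<h^{-2}$, inequality \eqref{quad} is trivially true. So it holds
for both signs and all $D>0$. Dividing by $D$ and minimising over $D$ gives
\[
|q^2-m^2|\le\frac{4h}{\delta}\,mq=\Big(\kappa-\frac1\kappa\Big)mq .
\]
Therefore
\begin{equation}\label{grid1}
m/\kappa\le q\le\kappa m .
\end{equation}

\smallskip
2) \emph{Running maximum.} Let $\gamma>0$, $R^{(1)}_n:=\max_{k\le n}V_k^+$ and
$R^{(2)}_n:=\max_{k\le n}V_k^-$. Consider the two accounts
\[
X^{(1)}_n:=V_n^++\gamma R^{(1)}_n,\qquad X^{(2)}_n:=-V_n^--\gamma R^{(2)}_n .
\]
We pass from time $n-1$ to time $n$ in three moves and follow the sum of their
values under $v$.

First we add $\Delta_n$ to the first account if $V_{n-1}\ge0$, and to the second
otherwise. By \eqref{trade}, the expected value does not decrease.

Next we replace the resulting pair by
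$(V_n^++\gamma R^{(1)}_{n-1},\,-V_n^--\gamma R^{(2)}_{n-1})$. The sum of the accounts
is unchanged. With $r:=\gamma(R^{(1)}_{n-1}+R^{(2)}_{n-1})$, their distance changes
from $|r\pm V_n|$ to $r+|V_n|$. By \eqref{spread}, the value does not decrease.

Finally we update the maxima. If $R:=R^{(i)}$ increases at time $n$, then
$|V_n|=R_n$. Account $i$ keeps its sign, and its value rises by at least
\[
\delta\big((1+\gamma)^2R_n^2-(R_n+\gamma R_{n-1})^2\big)
\ge\delta\gamma(1+\gamma)(R_n^2-R_{n-1}^2).
\]

The initial value of account $i$ is at least $\delta(1+\gamma)^2(R_0^{(i)})^2$. Put
$\bar R:=((R_N^{(1)})^2+(R_N^{(2)})^2)^{1/2}$. Summing over $n$ and using Minkowski's
inequality, we get
\[
\delta\gamma(1+\gamma)\|\bar R\|_2^2\le E\big[(X_N^{(1)})^2+(X_N^{(2)})^2\big]
\le\big(\|V_T\|_2+\gamma\|\bar R\|_2\big)^2 .
\]
For $\gamma=(1-h)/(2h)$, we have $\sqrt{\delta\gamma(1+\gamma)}-\gamma=(1-h)/2$.
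Since $\bar R\in L^2$, it follows that
\begin{equation}\label{grid2}
\big\|\max_n|V_n|\big\|_2\le\|\bar R\|_2\le\frac2{1-h}\,\|V_T\|_2 .
\end{equation}

\smallskip
3) \emph{Transforms.} Let $Y_n=\sum_{k\le n}\eta_k\Delta_k$ with
$\F_{k-1}$-measurable $|\eta_k|\le1$. Fix $r_0>0$, and put $\ve:=\delta/64$ and
\[
R_n:=r_0\vee\max_{k\le n}(Y_k+|V_k|).
\]
With the function $G$ of the deterministic Lemma \ref{path} below, set
$G_n:=G(V_n,Y_n,R_n)$. That lemma gives $0\le G_n\le|V_n|+2\ve R_n$. It also provides
$\F_{n-1}$-measurable $|H_n|\le1$ such that $\widetilde G_n:=G_{n-1}+H_n\Delta_n$
satisfies
\begin{equation}\label{gain}
G_n^2-\widetilde G_n^2\ge\frac\ve4\,(R_n^2-R_{n-1}^2)\ge0 .
\end{equation}

We now use the accounts $\frac12(V_n\pm G_n)$. Holding the nonnegative positions
$\frac12(1\pm H_n)$ turns $\frac12(V_{n-1}\pm G_{n-1})$ into
$\frac12(V_n\pm\widetilde G_n)$. By \eqref{trade}, \eqref{spread} and \eqref{gain}, the
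expected sum of their values rises from time $n-1$ to time $n$ by at least
$\frac{\delta\ve}8E[R_n^2-R_{n-1}^2]$. At time $0$, this sum is at least
$\frac\delta2V_0^2\ge\frac{\delta\ve}8(R_0^2-r_0^2)$. At time $N$, it equals
$\frac12(V_T^2+G_N^2)$. Hence
\[
\frac{\delta\ve}4\big(\|R_N\|_2^2-r_0^2\big)\le E[V_T^2+G_N^2]
\le\big(\sqrt2\,\|V_T\|_2+2\ve\|R_N\|_2\big)^2 .
\]
We let $r_0\downarrow0$ and note that $\frac12\sqrt{\delta\ve}-2\ve=\delta/32$. This
gives
\begin{equation}\label{grid3}
\big\|\max_{0\le n\le N}Y_n\big\|_2\le\frac{32\sqrt2}\delta\,\|V_T\|_2=:c .
\end{equation}

\smallskip
4) \emph{Refining the grid.} By right-continuity and monotone convergence,
\eqref{grid2} gives assertion 2), and \eqref{grid3} gives
$\|\sup_t\eta\si V_t\|_2\le c$ for all elementary $|\eta|\le1$. We can therefore apply
Lemma \ref{limit} below.

It shows that $V\in\HH$ and that $q^2\to E[[V]_T]$ as the mesh tends to zero. So
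\eqref{grid1} gives assertion 1). The lemma also extends the bound $c$ to all
predictable $|\eta|\le1$. Applying this to $\eta$ and $-\eta$ gives
$\|(\eta\si V)^*\|_2\le\sqrt2\,c=64\|V_T\|_2/\delta$. Finally, the lemma and
assertion 1) give
\[
\|V\|_{\HH}\le c+2\big\|[V]_T^{1/2}\big\|_2
\le\frac{32\sqrt2+8}\delta\,\|V_T\|_2\le\frac{54}\delta\,\|V_T\|_2 .\qedhere
\]
\end{proof}

The classical setting of weighted inequalities is a special case. Let $Q\approx P$
have density process $Z$, and put $w:=dP/dQ$. The $A_2$-characteristic of $w$ is
\[
[w]:=\sup_t\big\|E_Q[w|\F_t]\,E_Q[w^{-1}|\F_t]\big\|_\infty
=\sup_t\big\|E[(Z_T/Z_t)^2|\F_t]\big\|_\infty .
\]
If $[w]\le c$, then Bayes' rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{bayes}
X_t^2\le c\,E[X_T^2|\F_t]\qquad\text{for every $Q$-martingale $X$.}
\end{equation}
We apply this to $X$, and on $[t,T]$ to $\pm1+\int_t^\cdot H\,dX$. It follows that
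every $Q$-martingale $X$ with $X_T\in L^2(P)$ belongs to $\mathcal V_{1/c}$.

\begin{example}[Sharpness]\label{sharp}
Fix $\delta\in(0,1]$ and $\sigma\in\{1,-1\}$, and let $\mu:=1/(1+\sigma h)>1/2$. Let
$\tau$ be exponentially distributed, with rate $1$ under $P$ and rate $\mu$ under $Q$.
We use the filtration generated by $\one_{\{\tau\le t\}}$ and the bounded
$Q$-martingale
\[
S_t:=\mu(t\wedge\tau)-\one_{\{\tau\le t\}} .
\]
The variable $E[(Z_T/Z_t)^2|\F_t]$ equals $1$ on $\{\tau\le t\}$. On $\{\tau>t\}$, it
equals
\[
\int_0^{T-t}\mu^2e^{-(2\mu-1)u}\,du+e^{-(2\mu-1)(T-t)}
\le\frac{\mu^2}{2\mu-1}=\frac1\delta .
\]
So $[w]\le1/\delta$, and \eqref{bayes} gives $L^\pm\ge\delta$ both for $K=\R$ and for
$K=\R_+$.

Let $V$ be the stochastic exponential of $S/(2\mu)$, which is a bounded long-only
wealth process. Then $V_t=e^{t/2}$ for $t<\tau$ and
$V_t=\frac{1-\sigma h}2e^{\tau/2}$ for $t\ge\tau$. Therefore
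\[
E[V_T^2]=1+\Big(\frac{1-\sigma h}2\Big)^2T,\quad
E[[V]_T]=1+\Big(\frac{1+\sigma h}2\Big)^2T,\quad
E[(V^*)^2]=1+T .
\]
Now let $T\to\infty$; equivalently, fix the horizon and speed up time. The choice
$\sigma=1$ shows that the upper constant in 1) and the constant in 2) of Theorem
\ref{main} are best possible. The choice $\sigma=-1$ does the same for the lower
constant in 1).

Neither constant in 3) can be smaller than $\kappa\ge1/\delta$. Indeed,
$\|V\|_{\HH}^2\ge E[[V]_T]$, and averaging over deterministic signs on fine grids gives
$\sup_{|\eta|\le1}\|\eta\si V_T\|_2^2\ge E[[V]_T]-1$.
\end{example}

Theorem \ref{main} and Example \ref{sharp}, with $\delta=1/c$, give at once the
following result.

\begin{cor}\label{weights}
Suppose that $[w]\le c<\infty$. For every $Q$-martingale $X$ with
$E_Q[X_T^2w]<\infty$,
\[
\big(\sqrt c-\sqrt{c-1}\big)^2E_Q[X_T^2w]^{1/2}\le E_Q\big[[X]_T\,w\big]^{1/2}
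\le\big(\sqrt c+\sqrt{c-1}\big)^2E_Q[X_T^2w]^{1/2}.
\]
For each $c\ge1$, both constants are best possible over all filtered probability
spaces.
\end{cor}

\section{Closedness and backward equations}\label{sec:cl}
We return to the market $(S,K)$. Let $a\si B$ be the compensator of the matrix-valued
process $[S-S_0]$, and put
\[
|\psi|_a:=(\psi^\top a\psi)^{1/2},\qquad
\|\vt\|_a^2:=E\big[|\vt|_a^2\si B_T\big].
\]
For $\vt\in\Theta$, we have $\|\vt\|_a^2=E[[\vt\si S]_T]\ge\|\vt\si M_T\|_2^2$. If
$L^\pm\ge\delta$, then parts 1) and 3) of Theorem \ref{main} give
\begin{equation}\label{equiv}
\|\vt\|_a\le\kappa\|\vt\si S_T\|_2,\qquad
\|\vt\si S\|_{\HH}\le\frac{54\kappa}\delta\,\|\vt\|_a
\qquad\text{for }\vt\in\Theta(K).
\end{equation}
These bounds do not apply to differences of constrained strategies. So closedness
needs a further argument.

\begin{thm}\label{closed}
The following are equivalent:
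\begin{itemize}
\item[\bf a)] $L^\pm\ge\delta$ for some constant $\delta>0$.
\item[\bf b)] There is $c<\infty$ such that $\|V^*\|_2\le c\|V_T\|_2$ for all processes
$V=\xi+\int_t^\cdot\vt\,dS$ on $[t,T]$ with $t\le T$, $\xi\in L^2(\F_t)$ and
$\vt\in\Theta(K)$.
\item[\bf c)] There is $c<\infty$ such that $\|V\|_{\HH}\le c\|V_T\|_2$ for the same
processes.
\end{itemize}
If these conditions hold, then:
\begin{itemize}
\item[\bf 1)] $\overline{\Theta(K)}=\Theta(K)$.
\item[\bf 2)] Let $C\subseteq K$ be a predictable correspondence with nonempty closed
convex values such that $\Pi^SC$ is closed $P_B$-a.e. Then $G_T(\Theta(C))$ is closed
in $L^2$. In particular, if $\Theta(C)\ne\emptyset$, every payoff in $L^2$ has a best
approximation in $G_T(\Theta(C))$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{main} shows that a) implies b) and c). Each of b) and c) implies
$\|\xi\|_2\le c\|V_T\|_2$. For $F\in\F_t$, we apply this to $\xi=\pm\one_F$ and the
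strategy $\vt\one_{F\times(t,T]}$. By \eqref{Ldef}, this gives $L_t^\pm\ge c^{-2}$, and
a) follows by right-continuity.

1) Let $\vt\in\overline{\Theta(K)}$ have the approximating sequence $(\vt^n)$.
Inequality \eqref{grid3} for $\vt^n\si S$ involves only finitely many times, so it
passes to $\vt\si S$ by Fatou's lemma. Refining the grid and applying Lemma
\ref{limit} gives $\vt\si S\in\HH$.

2) Let $\vt^n\in\Theta(C)$ with $\vt^n\si S_T\to\zeta$ in $L^2$. These properties are
preserved if we replace $\vt^n$ by a convex combination of
$\vt^n,\vt^{n+1},\dots$. By \eqref{equiv}, the sequence is bounded for the Hilbert
seminorm $\|\cdot\|_a$. By Mazur's lemma, we may therefore assume that
$\sum_n\|\vt^{n+1}-\vt^n\|_a<\infty$. Then $g:=\sup_n|\vt^n|_a$ is in $L^2(P_B)$.

Next we dominate the drifts. For $k\ge1$, let $j_k(\omega,t)$ be the first index
$j\le k$ which maximises $|b^\top\vt^j|$. The process $\vt^{j_k}$ is in $\Theta(K)$,
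and $\|\vt^{j_k}\|_a\le\|g\|_{L^2(P_B)}$. By \eqref{equiv} and monotone convergence,
\[
f:=\sup_n|b^\top\vt^n|\quad\text{satisfies}\quad f\si B_T\in L^2(P).
\]

The functions $b^\top\vt^n/f$ are bounded by $1$, and the measure $f\,dP_B$ is finite.
After taking convex combinations again, we may thus assume that $b^\top\vt^n$ converges
$P_B$-a.e. The new sequence is still Cauchy for $\|\cdot\|_a$, and its drift rates are
still bounded by $f$. By dominated convergence, $(\vt^n\si S)$ is a Cauchy sequence in
$\HH$. By (F1), its limit is $\vt\si S$ for a $C$-valued integrand $\vt$. Hence
$\vt\in\Theta(C)$ and $\vt\si S_T=\zeta$.
\end{proof}

\begin{example}\label{ban}
Let $W$ be a Brownian motion, $S_t=(W_t,W_t-t)$ and $K=\R^2_+$. The unconstrained
market has a riskless profit, so the closedness theorems of \cite{CS12,CS} do not
apply. Every constrained wealth process satisfies $dV=\varsigma\,(dW-\nu\,dt)$ with
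$\varsigma\ge0$ and $0\le\nu\le1$. The drift rate of $e^tV_t^2$ is
$e^t(V^2-2\nu\varsigma V+\varsigma^2)\ge0$. Thus $L^\pm\ge e^{-T}$, and
$G_T(\Theta(K))$ is closed.
\end{example}

For continuous prices, our condition is also necessary.

\begin{thm}\label{converse}
Let $S$ be continuous.
\begin{itemize}
\item[\bf 1)] Suppose that $L^\pm>0$ and that $\|(\vt\si S)^*\|_2\le c\|\vt\si S_T\|_2$
for some $c<\infty$ and all $\vt\in\Theta(K)$. Then $L^\pm$ are bounded away from zero.
\item[\bf 2)] Suppose that $K$ is convex-valued, that $\Pi^SK$ is closed $P_B$-a.e., and
that $S$ has an equivalent local martingale measure $Q$ with $dQ/dP\in L^2$. Then
$G_T(\Theta(K))$ is closed in $L^2$ if and only if $L^\pm$ are bounded away from zero.
\end{itemize}
\end{thm}

\begin{proof}
1) Replacing $S$ by $-S$ exchanges $L^+$ and $L^-$, so we only treat $L^+$. Suppose that
it is not bounded away from zero, and fix $k\ge2$. By right-continuity and
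\eqref{Ldef}, there are a time $t$, a set $F\in\F_t$ with $P[F]>0$ and
$\vt\in\Theta(K)$ such that $X:=1+\int_t^\cdot\vt\,dS$ satisfies
\[
E[X_T^2\one_F]\le k^{-2}P[F].
\]
We shall bet heavily on the first movement of $X$ to create the capital $k$, and then
follow $X$ to dispose of it.

Let $\tau:=\inf\{u>t\mid X_u\ne1\}\wedge T$ on $F$ and $\tau:=T$ elsewhere. Put
$F':=\{\tau<T\}$. Since $X_T=1$ on $F\setminus F'$, we have $P[F']\ge\frac34P[F]$.
Define
\[
\sigma_n:=\inf\big\{u\ge\tau\mid n(X_u-X_\tau)\in\{-1,k\}\big\}\wedge T,\qquad
Y_n:=n(X_{\sigma_n}-X_\tau),
\]
and $F_n:=\{Y_n=k\}$. By continuity, $-1\le Y_n\le k$ and $\sigma_n\downarrow\tau$.
Moreover, $Y_n=0$ outside $F'$, and $Y_n\in\{-1,k\}$ eventually on $F'$.

For $0<\alpha\le1$, property (F2) gives
$L^+_\tau\le E[L^+_{\sigma_n}(1+\alpha Y_n)^2|\F_\tau]$. Because
$L^+_{\sigma_n}\to L^+_\tau>0$ boundedly, the negative part of
$E[Y_n|\F_\tau]+\alpha k^2/2$ tends to zero in probability. It is bounded and $\alpha$
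is arbitrary, so $\liminf_nE[Y_n]\ge0$. This means that
\[
\liminf_nP[F_n]\ge\frac{P[F']}{k+1}.
\]

Now consider
\[
\varphi^n:=n\vt\one_{\rrbracket\tau,\sigma_n\rrbracket}
+\frac k{1+k/n}\,\vt\one_{F_n}\one_{\rrbracket\sigma_n,T\rrbracket}\in\Theta(K).
\]
Its terminal gain is $kX_T/(1+k/n)$ on $F_n$ and $Y_n$ elsewhere, and
$(\varphi^n\si S)^*\ge k$ on $F_n$. Letting $n\to\infty$ in the assumed inequality gives
\[
\frac{k^2}{k+1}P[F']\le c^2\big(P[F]+P[F']\big)\le\frac73c^2P[F'].
\]
This is false for large $k$.

2) The ``if'' part is contained in Theorem \ref{closed}. Conversely, let
$G_T(\Theta(K))$ be closed. For $\vt\in\Theta$, the process $\vt\si S$ is a
$Q$-martingale, because it is a local $Q$-martingale with supremum in $L^1(Q)$. As in
\eqref{bayes}, this gives $L_t^\pm\ge Z_t^2/E[Z_T^2|\F_t]>0$. It remains to verify the
maximal inequality in 1).

If that fails, there are $V^n=\vt^n\si S$ with $\vt^n\in\Theta(K)$,
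$\|V^n_T\|_2\le2^{-n}$ and $\|(V^n)^*\|_2\to\infty$. For $e\in\{0,1\}^{\mathbb N}$, let
$V^e$ be the $Q$-martingale with final value $\sum_ne_nV^n_T$. This value lies in the
closed convex cone $G_T(\Theta(K))$. Hence $V^e\in\HH$ and
$\Phi(e):=\|(V^e)^*\|_2<\infty$.

By Doob's weak inequality under $Q$, the map $e\mapsto V^e$ is continuous for uniform
convergence in probability. So $\Phi$ is lower semicontinuous by Fatou's lemma. By
Baire's theorem, $\Phi$ is bounded on some nonempty cylinder set. For all large $n$,
that set contains two points which differ only in coordinate $n$. Thus
$\|(V^n)^*\|_2$ is bounded, which is a contradiction.
\end{proof}

\begin{example}
Continuity cannot be dropped from Theorem \ref{converse}. Let $K=\R$ and
$S_t=(m+\xi)\one_{\{t=T\}}$. Here $m\in L^2$ is unbounded and known at time $0$, and
$\xi$ is an independent standard normal variable revealed at time $T$. A multiple of
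$\exp(-m\xi-\frac32m^2)$ is a square-integrable martingale density. Since
$\|\vt\si S_T\|_2^2=E[\vt_T^2(1+m^2)]$, the space $G_T(\Theta)$ is closed. But
$L^\pm_0=1/(1+m^2)$ is not bounded away from zero.
\end{example}

We finally turn to the backward equations. For $[0,1]$-valued semimartingales
$\ell^\pm$, let $c^S$, $c^{S\ell^\pm}$ and $F(du,dy^+,dy^-)$ be the continuous
covariation rates and the jump kernel of $(S,\ell^+,\ell^-)$ with respect to $B$. The
functions (4.1)--(4.3) of \cite{CS} can be written as
\begin{align*}
\fg^\pm(\psi)={}&\ell^\pm_-\psi^\top c^S\psi\pm2\psi^\top(\ell^\pm_-b+c^{S\ell^\pm})
+\int\Big\{(\ell^\pm_-+y^\pm)\big[\big((1\pm\psi^\top u)^+\big)^2-1\big]\\
&+(\ell^\mp_-+y^\mp)\big((1\pm\psi^\top u)^-\big)^2
\mp2\ell^\pm_-\psi^\top u\Big\}\,F(du,dy^+,dy^-).
\end{align*}
They are predictable, and continuous in $\psi$, by \cite[Lemma 5.1]{CS}. The coupled
system of \cite{CS} is
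\begin{equation}\label{bsde}
A^{\ell^\pm}=\Big(-\inf_{\psi\in K}\fg^\pm(\psi)\Big)\si B,\qquad\ell^\pm_T=1 .
\end{equation}

\begin{thm}\label{unique}
{\bf 1)} If $\ell^\pm$ solve \eqref{bsde} and take values in $[\delta,1]$ for some
$\delta>0$, then $\ell^\pm=L^\pm$.

{\bf 2)} If $K$ is convex-valued and $\Pi^SK$ is closed $P_B$-a.e., then such a solution
exists if and only if the equivalent conditions of Theorem \ref{closed} hold.
\end{thm}

\begin{proof}
1) Every solution satisfies $\ell^\pm\le L^\pm$ by \cite[Lemma 4.7]{CS}. So
$L^\pm\ge\delta$, and our inequalities are available. Fix $\ve>0$ and a predictable
$\beta>0$ with $\beta\si B_T\le1$. Using a Castaing representation of $K$ and
$\fg^\pm(0)=0$, choose predictable $K$-valued $\psi^\pm$ with
\[
\fg^\pm(\psi^\pm)\le\min\big(0,\ \inf_K\fg^\pm+\ve\beta\big).
\]

We have $a=c^S+\int uu^\top\,dF$, and $\ell^\pm_-+y^\pm\ge\delta$ holds $F$-a.e. So
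$\fg^\pm-\delta|\cdot|_a^2$ is convex, and
\[
\inf_K\fg^\pm\le\fg^\pm(\psi^\pm/2)\le\tfrac12\fg^\pm(\psi^\pm)-\tfrac\delta4|\psi^\pm|_a^2
\le-\tfrac\delta4|\psi^\pm|_a^2 .
\]
Thus $\|\psi^\pm\|_a^2\le4E[A_T^{\ell^\pm}]/\delta<\infty$. Applying \eqref{equiv} to
truncated and stopped versions of $\psi^\pm$ shows that $\psi^\pm\in\Theta(K)$.

Fix a time $t$ and a sign. Let $V$ be the solution on $[t,T]$ of the Lipschitz equation
\[
dV=\vt\,dS,\qquad\vt:=V_-^+\psi^++V_-^-\psi^-,\qquad V_t=\pm1 .
\]
Up to $\tau_n:=\inf\{u\ge t\mid|V_u|>n\}\wedge T$, the strategy $\vt$ is in
$\Theta(K)$. By \cite[Lemma 5.2]{CS}, the process $j:=\ell^+(V^+)^2+\ell^-(V^-)^2$ has
the drift rate
\[
(V_-^+)^2\big(\fg^+(\psi^+)-\inf_K\fg^+\big)
+(V_-^-)^2\big(\fg^-(\psi^-)-\inf_K\fg^-\big)\le\ve\beta V_-^2 .
\]
Part 2) of Theorem \ref{main}, together with $2/(1-h)\le4/\delta$ and
$V^2\le j/\delta$, now gives
\[
E[j_{\tau_n}]\le E[\ell_t^\pm]+\ve\|(V^{\tau_n})^*\|_2^2
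\le E[\ell_t^\pm]+16\ve\delta^{-3}E[j_{\tau_n}].
\]
For small $\ve$, the sequence $(V_{\tau_n})$ is therefore bounded in $L^2$. Part 3) of
Theorem \ref{main} and monotone convergence yield $\vt\in\Theta(K)$. By Fatou's lemma,
\[
E[L_t^\pm]\le E[V_T^2]\le\frac{E[\ell^\pm_t]}{1-16\ve\delta^{-3}} .
\]
Letting $\ve\downarrow0$ and recalling that $\ell^\pm\le L^\pm$ proves the claim.

2) Necessity follows from 1). Suppose that $L^\pm\ge\delta$. Theorem \ref{closed} with
$C=K\one_{\rrbracket\tau,T\rrbracket}$ shows that $E[(x+\int_\tau^T\vt\,dS)^2]$ has a
minimiser in $\overline{\Theta(K)}=\Theta(K)$ for every $x$ and $\tau$. When these
minimisers exist and $L^\pm,L^\pm_-$ are strictly positive, $L^\pm$ solve \eqref{bsde}
by \cite[Corollary 4.2]{CS}.
\end{proof}

\section{Proofs}\label{sec:pr}
We first prove the deterministic inequality used in step 3) of the proof of Theorem
\ref{main}. Fix $\ve>0$. For $x,y\in\R$ and $r>0$ with $r\ge y+|x|$, put
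\[
\rho:=\ve r,\qquad\alpha:=|x|+\rho,\qquad\beta:=r-y+\rho,\qquad
G(x,y,r):=\alpha+\rho\,\frac\beta{\alpha+\beta}.
\]
Since $\beta\ge\alpha\ge\rho$, we have
\begin{equation}\label{Gbounds}
|x|+\tfrac32\ve r\le G(x,y,r)\le|x|+2\ve r,
\end{equation}
with equality on the left if $r=y+|x|$.

\begin{lemma}\label{path}
There is a Borel function $H=H(x,y,r,\eta)$ with values in $[-1,1]$ and the following
property. For all $|\eta|\le1$ and $\xi\in\R$, with $x':=x+\xi$, $y':=y+\eta\xi$ and
$r':=r\vee(y'+|x'|)$,
\[
G(x',y',r')^2-\big(G(x,y,r)+H\xi\big)^2\ge\frac\ve4\,(r'^2-r^2).
\]
\end{lemma}

\begin{proof}
By changing the signs of $x$, $\eta$, $\xi$ and $H$, we may assume $x\ge0$. Define
\[
H:=1-\rho\,\frac{\beta+\eta\alpha}{(\alpha+\beta)^2}\in[\tfrac12,1],\qquad
\widetilde G:=G(x,y,r)+H\xi .
\]
By \eqref{Gbounds} and $0\le H\le1$, we have for all $\xi$ that
\begin{equation}\label{below}
\widetilde G\ge x+H\xi\ge-|x'| .
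\end{equation}
We keep $\rho$ fixed and put $\alpha(\xi):=|x+\xi|+\rho$ and
$\beta(\xi):=\beta-\eta\xi$. The function $\alpha(\xi)-\beta(\xi)=y'+|x'|-r$ is convex
and has a minimum at $\xi=-x$. So $I:=\{\xi\mid\alpha(\xi)\le\beta(\xi)\}$ is a closed
interval which contains $0$ and $-x$. Note that $r'=r$ if and only if $\xi\in I$.

\smallskip
1) Let $\xi\in I$ and $g(\xi):=G(x',y',r)$. Where $\sigma:=\sign(x+\xi)\ne0$, the
derivative of $g$ is
\[
\gamma_\sigma(\xi):=\sigma-\rho\,
\frac{\sigma\beta(\xi)+\eta\alpha(\xi)}{(\alpha(\xi)+\beta(\xi))^2}.
\]
The numerator of the fraction is constant on each side of $-x$. Therefore
\[
\gamma_\sigma'(\xi)=2\rho\,
\frac{(\beta(\xi)+\sigma\eta\alpha(\xi))(1-\sigma\eta)}{(\alpha(\xi)+\beta(\xi))^3}\ge0 .
\]
At $\xi=-x$, we have
$\gamma_1-\gamma_{-1}=2-2\rho\beta(\xi)/(\alpha(\xi)+\beta(\xi))^2>0$. So $g$ is convex
on $I$, and $H=\gamma_1(0)$ is a subgradient at $0$. This gives
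$\widetilde G\le g(\xi)$. With \eqref{below} and \eqref{Gbounds}, we get
$|\widetilde G|\le g(\xi)$, which is the assertion for $\xi\in I$.

\smallskip
2) Let $\xi\notin I$, and let $\xi_0$ be the nearest point of $I$. It lies between $-x$
and $\xi$, and also between $0$ and $\xi$. Put $\sigma:=\sign(x')$ and
$t:=|\xi-\xi_0|\le|x'|$. Further put $\alpha_0:=\alpha(\xi_0)=\beta(\xi_0)$ and
$\alpha_1:=\alpha(\xi)=\alpha_0+t$. Then
\[
\Delta:=r'-r=(1+\sigma\eta)t\le2\alpha_1 .
\]
The monotonicity of the slopes in 1) gives
\[
\sigma H\le\sigma\gamma_\sigma(\xi_0)=1-\frac{\rho(1+\sigma\eta)}{4\alpha_0}.
\]
Moreover, $g(0)+H\xi_0\le g(\xi_0)=\alpha_0+\rho/2$. Adding
$H(\xi-\xi_0)=\sigma Ht$ and using $\alpha_0\le\alpha_1$, we obtain
\[
\widetilde G\le\alpha_1+\frac\rho2-\frac{\rho\Delta}{4\alpha_1}=:\widehat G .
\]
Since $\Delta\le2\alpha_1$, we have $\widehat G\ge\alpha_1\ge|x'|$. So
$|\widetilde G|\le\widehat G$ by \eqref{below}. On the other hand, the equality case
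of \eqref{Gbounds} gives $G(x',y',r')=\alpha_1+\frac\rho2+\frac32\ve\Delta$. Hence
\[
G(x',y',r')^2-\widetilde G^2
\ge2\alpha_1\Big(\frac{\rho\Delta}{4\alpha_1}+\frac32\ve\Delta\Big)
\ge\frac\ve2r\Delta+\frac32\ve\Delta^2\ge\frac\ve4(r'^2-r^2).\qedhere
\]
\end{proof}

The passage from grids to continuous time uses only standard semimartingale theory,
as found in \cite{P}.

\begin{lemma}\label{limit}
Let $V$ be adapted and RCLL with $V_0\in L^2$. Suppose that
$\|\sup_t\eta\si V_t\|_2\le c$ for all elementary $|\eta|\le1$. Then $V$ is a
semimartingale, the same bound holds for all predictable $|\eta|\le1$, and
\[
\|V\|_{\HH}\le c+2\big\|[V]_T^{1/2}\big\|_2<\infty .
\]
Moreover, $E[V_0^2+\sum_n\Delta_n^2]\to E[[V]_T]$ as the mesh of the grid tends to zero.
\end{lemma}

\begin{proof}
Taking $\eta=\pm1$ gives $V^*\in L^2$. Taking $\eta_n=\sign E[\Delta_n|\F_{n-1}]$
shows that the mean variation of $V$ on every grid is at most $c$. So $V$ is a
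quasimartingale, and hence a special semimartingale $V=V_0+M^V+A^V$.

Averaging over deterministic signs gives $E[\sum_n\Delta_n^2]\le2c^2$. Thus
$E[[V]_T]<\infty$ by Fatou's lemma. Since $[M^V,A^V]$ is a local martingale,
localisation yields
\[
E[[V]_T]=E[V_0^2+[M^V]_T]+E[[A^V]_T].
\]

The set of predictable $|\eta|\le1$ which satisfy the assumed bound is stable under
pointwise limits. This follows from dominated convergence for stochastic integrals
and Fatou's lemma. By a monotone class argument, the set contains all predictable
$|\eta|\le1$. Choose $\eta$ with $\eta\,dA^V=|dA^V|$. Then
\[
\int_0^T|dA^V|\le\sup_t\eta\si V_t+|\eta\si M^V_T|,
\]
and the bound for $\|V\|_{\HH}$ follows.

Finally,
\[
E[V_T^2]-E\Big[V_0^2+\sum_n\Delta_n^2\Big]
=2E\Big[\sum_nV_{t_{n-1}}(A^V_{t_n}-A^V_{t_{n-1}})\Big].
\]
By dominated convergence, the right-hand side tends to
$2E[V_-\si A^V_T]=E[V_T^2]-E[[V]_T]$.
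\end{proof}

\section{Related work}\label{sec:lit}
Our results meet two bodies of literature, which we discuss in turn.

\subsection{Quadratic hedging}
Let $S$ be continuous, with an equivalent local martingale measure whose density is
in $L^2$. It is shown in \cite{DMSSS} that $G_T(\Theta)$ is then closed if and only if
the variance-optimal martingale measure satisfies the reverse H\"older inequality
$R_2(P)$. For $K=\R^d$, both $L^\pm$ equal the opportunity process $L$ of \v Cern\'y
and Kallsen \cite{CK}, and that inequality is a positive lower bound for $L$. So
Theorem \ref{converse} extends this criterion to convex cones. For power utility, a
link between bounds on the opportunity process and reverse H\"older inequalities is
given by Nutz \cite{N}.

With jumps, \cite{CKS} proves Doob and Burkholder--Davis--Gundy inequalities for
$\mathcal E$-martingales under reverse H\"older conditions, without seeking optimal
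constants. This underlies the closedness of $G_T(\Theta(C))$ in \cite{CS12}. Theorem
2.16 of \cite{CS} drops the reverse H\"older condition but uses the larger space
$\overline{\Theta(C)}$. Both results allow non-convex $C$, which part 2) of Theorem
\ref{closed} does not. On the other hand, both require $S$ itself to be an
$\mathcal E$-local martingale, and this excludes Example \ref{ban}. \v Cern\'y and
Czichowsky \cite{CC} identify strict positivity of $L$ and $L_-$ with the law of one
price, and deduce closedness for the larger strategy space without constraints.

The system \eqref{bsde} is solved by Hu and Zhou \cite{HZ} in a Brownian setting with
bounded coefficients, with uniqueness among uniformly positive solutions. Hu, Shi and
Xu \cite{HSX} treat a Brownian--Poisson setting. For general semimartingales,
\cite{CS} proves that $L^\pm$ dominate every solution and points out that uniqueness
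can fail. Theorem \ref{unique} shows that uniqueness among uniformly positive
solutions holds in that generality.

\subsection{Weighted inequalities}
For the dyadic square function and dyadic martingale transforms, the linear
dependence on $[w]$ is due to Hukovic, Treil and Volberg \cite{HTV} and to Wittwer
\cite{W}. Transforms in general discrete filtrations are treated in \cite{TTV,La}, and
continuous time with jumps in \cite{DP}. Explicit special functions and numerical
constants in regular settings are given in \cite{BO,BBO}. So when there is an
equivalent martingale measure with $[w]\le1/\delta$, the order $1/\delta$ for
transforms is known. What is new in part 3) of Theorem \ref{main} is that a bound on
long-only Sharpe ratios suffices.

For positive weights, the constant $2/(1-h)$ is the case $p=2$ of Os\c ekowski's sharp
form of Muckenhoupt's inequality \cite{O}. Part 2) of Theorem \ref{main} extends it to
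$\VV$ with a different proof.

We are not aware of an earlier determination of the constants in Corollary
\ref{weights}. It is shown in \cite{DIPTV} that estimating a martingale by its square
function requires a constant of order $[w]$ in general filtrations. In the dyadic and
continuous settings, the order $[w]^{1/2}$ is enough for that estimate; see \cite{BO}.
So our sharpness statement must be read as one about all filtrations.

Finally, our method owes to three earlier ideas. The value function with two
coefficients comes from \cite{CS}. The functions $u_n$ and $G$ play the role of Bellman
functions as in \cite{HTV,BBO}. Reading martingale inequalities as pathwise statements
about trading comes from \cite{ABPST,BS}. In those two papers, trading gains drop out
because they have mean zero. Here they need not have mean zero, and \eqref{trade} takes
the place of that property.

\end{document}
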